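# The price of a shared backbone in optimal transport classification with hinge regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

The hinge Kantorovich-Rubinstein (hinge-KR) loss trains certifiably robust classifiers by solving the dual of a transport problem. Its one-vs-all extension to $q$ classes reads $q$ scores from a single 1-Lipschitz backbone, through a last layer with unit-norm rows. We determine what this sharing costs. We consider $q\ge4$ balanced classes at mutual distance at least $\Delta$, a diameter bound $D\ge72\Delta$, a margin $0<m\le\Delta/10$ and a hinge weight $\lambda$, with no restriction on the dimension. Up to absolute constants and truncation at one, the worst-case error of a minimizer is $q/\lambda$ for independent scores, $(q/\lambda)(1+mD/\Delta^2)$ for an orthonormal last layer, and $(q/\lambda)(D/\Delta)$ for unit-norm rows. The last rate does not improve when the margin is reduced. The lower bounds apply to every model of the given family whose loss is at most that of an explicit affine classifier. For $q\ge6$ and any $\lambda$, we also construct a separated planar problem, of diameter depending on $q$ and $\lambda$, on which every minimizer with unit-norm rows has at most four distinct rows.

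## 1 Introduction

A Lipschitz constraint turns the scores of a classifier into robustness certificates. These certificates are useful only on correctly classified inputs, so one also needs to know that the training objective leads to an accurate model. The simplest test is a problem whose classes are far enough apart to be classified with the requested margin.

Serrurier et al. [1] train 1-Lipschitz networks with the Kantorovich-Rubinstein objective plus a hinge penalty. Their theorems concern two classes. For $q$ classes they add up $q$ one-vs-all losses, share all layers but the last, and normalize each row of the last layer separately. They regard the transport interpretation as unchanged by this sharing. Li et al. [2] constrain the last layer as a whole instead. Singla et al. [3] report that, with cross-entropy, row normalization performs better than orthogonalization when there are many classes. Béthune et al. [4] prove that the unregularized Wasserstein classifier can be almost at chance level on disjoint supports, and other multi-class versions of hinge-KR are proposed in [4, 5]. To our knowledge, no previous result bounds the error of hinge-KR minimizers with a shared backbone, from above or from below.

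Two other lines of work are related. Ciosmak [6] shows that the mass balance of scalar transport fails for vector-valued potentials, and the behaviour of vector-valued Lipschitz extensions under perturbation is studied in [7, 8]. These works suggested the mechanism used here. Fang et al. [9] show that class imbalance can merge the last-layer vectors of rare classes. The merging that we exhibit occurs with balanced classes.

In this paper we determine the worst-case error for three ways of producing the scores, simultaneously in all parameters, for at least four balanced and separated classes and in the range $m\le\Delta/10$, $D\ge72\Delta$. With independent scores, a hinge weight of order $q$ is enough, whatever the geometry. With the architecture of [1], a weight of order $qD/\Delta$ is necessary and sufficient. The reason is that distant classes pull the shared representation taut, which makes it expensive to bend where other classes need to be separated.

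Section 2 recalls the loss and defines the three families of models. Section 3 states the upper bounds, the matching lower bounds and the collapse of the last layer. Section 4 explains what they imply for finite networks. All proofs are in the appendix.

## 2 Multi-class hinge-KR classifier

All norms are Euclidean. Let $(X,Y)$ take values in $\mathbb R^d\times\{1,\dots,q\}$, with $Y$ uniform. We write $P_k$ and $\neg P_k$ for the laws of $X$ given $Y=k$ and given $Y\ne k$, and we set $y_k=2\cdot\mathbb 1_{Y=k}-1$. We call $(X,Y)$ a *$(\Delta,D)$-problem* if the supports of the $P_k$ are at mutual distance at least $\Delta$ and their union has diameter at most $D$.

For $f=(f_1,\dots,f_q)$, the loss of [1, Section 4.2] is

$$\mathcal L^{hKR}_\lambda(f)=\sum_{k=1}^q\Big[\mathbb E_{\neg P_k}f_k-\mathbb E_{P_k}f_k+\lambda\,\mathbb E\,(m-y_kf_k(X))_+\Big].$$

Since the classes are balanced, it equals $\frac{q^2}{q-1}L(f)$, where

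$$L=-K+\mu H,\qquad \mu=\lambda\,\frac{q-1}{q^2},$$

$$K(f)=\mathbb E\Big[f_Y(X)-\frac1q\sum_kf_k(X)\Big],\qquad H(f)=\mathbb E\sum_k(m-y_kf_k(X))_+ .$$

Thus $\mu$ lies between $\lambda/(2q)$ and $\lambda/q$. We minimize $L$ over three families.

- **Independent scores**, $\mathcal F_{\rm ind}$. Each $f_k$ is an arbitrary 1-Lipschitz function.
- **Unit-norm rows**, $\mathcal F_{\rm row}$, as in [1]. Here $f_k=\langle w_k,g\rangle+b_k$, where $g:\mathbb R^d\to\mathbb R^{d'}$ is 1-Lipschitz, $d'$ is arbitrary and $\|w_k\|=1$.
- **Orthonormal rows**, $\mathcal F_{\rm orth}$, as in [2]. The $w_k$ are also orthogonal. Equivalently, $f:\mathbb R^d\to\mathbb R^q$ is 1-Lipschitz.

We have $\mathcal F_{\rm orth}\subset\mathcal F_{\rm row}\subset\mathcal F_{\rm ind}$. On a $(\Delta,D)$-problem, $K\le D$ on all three families.

Separation alone does not give zero error, even for two classes. On the line, let $P_+=(1-\varepsilon)\delta_{10}+\varepsilon\delta_{-7}$ and let $P_-$ be its mirror image. A 1-Lipschitz function with the correct sign at all four points has absolute value at most $3$ there. Its value for the objective maximized in [1, Proposition 2] is therefore at most $6$. The function $f(x)=x$ has value $20-\varepsilon(34+16\lambda)$, which is larger for small $\varepsilon$. So that proposition needs an additional hypothesis, and the question is how the error depends on $\lambda$.

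## 3 Error of the hinge-KR minimizers

### 3.1 Definitions and upper bounds

We use two notions of failure:

$$\mathrm{Viol}(f)=\mathbb P\big(\exists k:\ y_kf_k(X)<m\big),\qquad \mathrm{Err}(f)=\mathbb P\big(\max_{j\ne Y}f_j(X)>f_Y(X)\big).$$

Clearly $\mathrm{Err}\le\mathrm{Viol}$. An input with no margin violation is correctly classified and has certified radius at least $m$. We bound $\mathrm{Viol}$ from above and $\mathrm{Err}$ from below, so the rates hold for both clean and certified error.

**Theorem 1 (Upper bounds).** *Let $q\ge2$, $\lambda>0$ and $0<m\le\Delta/10$. On any $(\Delta,D)$-problem, $L$ attains its minimum on each of the three families, and every minimizer $f$ satisfies*

$$\mathrm{Viol}(f)\le\frac1\mu\times\begin{cases}2&\text{on }\mathcal F_{\rm ind},\\ 4+32\,mD/\Delta^2&\text{on }\mathcal F_{\rm orth},\\ 4D/\Delta&\text{on }\mathcal F_{\rm row}.\end{cases}$$

The first bound serves as a baseline for the other two. For $q=2$ it also holds on $\mathcal F_{\rm row}$, which contains an optimal pair $(f_1,-f_1)$ of independent scores.

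### 3.2 Lower bounds and geometrical properties

Our main result is that, from four classes on, none of these bounds can be improved by more than a constant factor. Set

$$\Gamma_{\rm ind}=1,\qquad\Gamma_{\rm orth}=1+\frac{mD}{\Delta^2},\qquad\Gamma_{\rm row}=\frac D\Delta .$$

**Theorem 2 (Matching lower bounds).** *There is an absolute constant $c>0$ with the following property. Let $q\ge4$, $\lambda>0$, $0<m\le\Delta/10$ and $D\ge72\Delta$. Let $\mathcal F$ be one of the three families, $\Gamma$ the corresponding factor, and $r=\min(1,\Gamma/\mu)$. There exist a finitely supported $(\Delta,D)$-problem in dimension at most $2q$ and an affine map $f^0\in\mathcal F$ such that, for every $f\in\mathcal F$,*

$$L(f)\le L(f^0)+c\,\mu m r\quad\Longrightarrow\quad\mathrm{Err}(f)\ge c\,r .$$

In this range, the worst-case error of a minimizer is therefore of order $\min(1,q\Gamma/\lambda)$. It is not monotone in the family. For $m\le\Delta^2/D$, the smallest and the largest families both need $\lambda$ of order $q$, whereas the intermediate one needs order $qD/\Delta$.

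The examples for the shared backbones interleave two classes along a segment. Two distant classes, placed on either side, reward the backbone for stretching this segment to its full length. Following the alternating labels requires a zigzag, which shortens it. Informally, a zigzag of amplitude $a$ costs $Da^2/\Delta^2$ in the transport term, and this explains $\Gamma_{\rm orth}$.

With unit-norm rows, the transport term also pulls the rows of the two interleaved classes together. Opening an angle $\theta$ between them costs $D\theta^2$, and the resulting score difference is only $\theta a$. The sum of the two costs is at least of order $(D/\Delta)\,\theta a$. It is linear in the score difference, which is why a smaller margin does not help.

The same effect can merge the rows exactly.

**Theorem 3 (Collapse of the last layer).** *Let $q\ge6$, $\lambda>0$ and $0<m\le\Delta/10$. There is a finitely supported $(\Delta,D)$-problem in $\mathbb R^2$, with $D=4q^5(1+2\mu)^2\Delta$, such that an affine map minimizes $L$ over $\mathcal F_{\rm row}$ and every minimizer over $\mathcal F_{\rm row}$ has at most four distinct rows $w_k$. If ties are broken by a fixed order on the labels, every minimizer predicts at most four labels and has accuracy at most $4/q$.*

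Each atom of this problem has mass at least $4/q^3$. When $\mu\ge q^3$, Theorem 1 shows that independent scores, trained with the same loss on the same data, make no error at all.

## 4 Architecture

The lower bounds need no universal approximation theorem. Theorems 2 and 3 remain true for any subfamily that represents the affine map $f^0$ on the data.

This map can be written with a linear isometry as backbone. For unit-norm rows it is the identity. For a contraction $x\mapsto Wx+b$ it is $x\mapsto(Wx,(I-W^\top W)^{1/2}x)$. A sorting activation [10] leaves a bounded set unchanged once large biases have spread its coordinates apart. Hence sufficiently wide dense networks with orthogonal layers and GroupSort or FullSort activations represent $f^0$, and adding width or depth does not remove the lower bounds.

Theorem 1 concerns minimizers over the full families. Murari et al. [11] show that several architectures with spectrally bounded layers are dense among vector-valued 1-Lipschitz maps, so these families describe the large-network limit of such architectures.

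The lower bounds are also not specific to the one-vs-all penalty. Their proofs use only upper bounds on $H(f^0)$ and the inequality

$$H(f)\ge\mathbb E\big(2m-f_Y(X)+\max_{j\ne Y}f_j(X)\big)_+ .\tag{1}$$

So Theorems 2 and 3 also hold when $H$ is replaced by the Crammer-Singer hinge [12] on the right of (1).

## 5 Conclusion and future works

A shared backbone changes the classification guarantee of hinge-KR. In the range of Theorem 2, the required hinge weight is multiplied by $1+mD/\Delta^2$ for orthonormal rows and by $D/\Delta$ for unit-norm rows, and both factors are optimal.

These are worst-case statements, and we have not optimized the constants. They do not predict which last layer performs better on a given image benchmark. We leave open the lower bounds for $q=3$, and the losses of [4, 5], which also modify the transport term.

## Appendix A. Lipschitz maps on stretched segments

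The estimates of this appendix come from the parallelogram identity, in the manner of Enflo's quadrilateral arguments [13].

Fix $R>0$ and a finitely supported symmetric law $\nu$ on $[-R/2,R/2]$. The *track* with center $c$ and unit direction $u$ is the law of $c+tu$ for $t\sim\nu$. The *pole pair* with midpoint $z$ and direction $u$ consists of the two Dirac masses at $z\pm Ru$.

Let $g$ be a 1-Lipschitz map into a Euclidean space. For a track and $t\ge0$, set

$$a(t)=\frac{g(c+tu)+g(c-tu)}2,\qquad v(t)=\frac{g(c+tu)-g(c-tu)}2,\qquad s(t)=t-\|v(t)\|\ge0 .$$

The *slack* of the track is $S=\mathbb E_\nu\,s(|t|)$.

For probability measures $Q_1,\dots,Q_q$ with barycenters $c_k$, we write

$$G_k=\int g\,dQ_k,\qquad\delta_{kl}=\|G_k-G_l\|^2-\|c_k-c_l\|^2 .$$

A bar denotes the average over $k$. The variance of a random vector is $\mathrm{Var}\,Z=\mathbb E\|Z-\mathbb EZ\|^2$.

**Lemma 1.**

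1. *If $Q_k$ and $Q_l$ are translates of each other, then $\delta_{kl}\le0$.*
2. *Let $Q_k$ be a track and $(Q_l,Q_{l'})$ a pole pair with the same direction $u$, and suppose $c_k-z\perp u$. Then $\delta_{kl}+\delta_{kl'}\le-2RS_k$.*
3. *If $Q_k$ is a track, then $\mathbb E_\nu t^2-\mathrm{Var}_{Q_k}g\le RS_k$.*

*Proof.* For (1), couple the two measures by the translation.

For (2), let $Q_l$ be the pole at $z+Ru$. Put $h=\|c_k-z\|$, $V=(G_l-G_{l'})/2$ and $M(t)=a(t)-(G_l+G_{l'})/2$. The two vectors $M(t)\pm(v(t)-V)$ equal $g(c_k\pm tu)-g(z\pm Ru)$. Averaging their squared norms gives

$$\|M(t)\|^2+\|V-v(t)\|^2\le h^2+(R-t)^2 .$$

Since $\|V\|\le R$ and $\|v(t)\|\le t\le R/2$, we obtain

$$\|M(t)\|^2+\|V\|^2\le h^2+R^2-s(t)\big(2R-t-\|v(t)\|\big)\le h^2+R^2-Rs(t).$$

Now $\delta_{kl}+\delta_{kl'}=2\big(\|\mathbb EM(|t|)\|^2+\|V\|^2-h^2-R^2\big)$, and Jensen's inequality gives the claim.

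For (3), conditioning on $|t|$ gives $\mathrm{Var}_{Q_k}g\ge\mathbb E\|v(|t|)\|^2$. Moreover $t^2-\|v(t)\|^2\le Rs(t)$ for $0\le t\le R/2$. ∎

**Lemma 2.** *Suppose that $Q_1,\dots,Q_q$ consist of $p$ pole pairs and $q-2p$ tracks, some of which may coincide. Suppose that all have direction $u$ and that all midpoints and centers lie in $u^\perp$. Put $\rho_k=\|c_k-\bar c\|$ and assume*

$$\rho_{\min}\ge\frac R2,\qquad\frac2{\rho_{\max}}-\frac1{\rho_{\min}}\ge\frac1{6R}.\tag{2}$$

*Then, for any vectors with $\|\tilde w_k\|\le1$,*

$$\frac1q\sum_k\langle\tilde w_k,G_k-\bar G\rangle\le\bar\rho-\frac1q\sum_{k\text{ track}}\Big[\frac R4\big(1-\|\tilde w_k\|^2\big)+\frac p{6q}S_k\Big].$$

*Proof.* Let $\omega_{kl}=\rho_k^{-1}+\rho_l^{-1}-\frac1q\sum_j\rho_j^{-1}$. By (2), $\omega_{kl}\ge1/(6R)$. We apply the identity

$$\|G_k-\bar G\|^2=\frac1q\sum_l\|G_k-G_l\|^2-\frac1{2q^2}\sum_{j,l}\|G_j-G_l\|^2$$

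to the $G_k$ and to the $c_k$, and subtract. This gives

$$\frac1q\sum_k\frac{\|G_k-\bar G\|^2}{\rho_k}=\bar\rho+\frac1{2q^2}\sum_{k,l}\omega_{kl}\delta_{kl}.$$

Using $\langle w,x\rangle\le\rho\|w\|^2/2+\|x\|^2/(2\rho)$, the left side of the lemma is at most

$$\bar\rho-\frac1{2q}\sum_k\rho_k\big(1-\|\tilde w_k\|^2\big)+\frac1{4q^2}\sum_{k,l}\omega_{kl}\delta_{kl}.$$

Terms with two poles or two tracks are nonpositive by Lemma 1(1). The two poles $l,l'$ of a pair have the same $\rho$, so $\omega_{kl}=\omega_{kl'}$. By Lemma 1(2), a track $k$ and a pole pair contribute at most $-4R\omega_{kl}S_k\le-\frac23S_k$ to the sum over ordered pairs. There are $p$ pole pairs, and $\rho_k\ge R/2$. ∎

We now choose a particular law. Let $n\ge1$, $0<\varepsilon\le1/3$ and $R=6n\Delta$. Let $\nu_{n,\varepsilon}$ be the law of

$$t=\tau\,(3I-1+\xi)\,\Delta,$$

where $\tau,I,\xi$ are independent, $\tau$ is a uniform sign, and

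$$\mathbb P(I=i)=\beta_i=\frac{2(n+1-i)}{n(n+1)}\quad(1\le i\le n),\qquad\mathbb P(\xi=0)=\varepsilon,\qquad\mathbb P(\xi=\pm1)=\frac{1-\varepsilon}2 .$$

Each value of $(\tau,I)$ determines a *block* of three consecutive points. Let $B_{\tau,I}$ be the value of $g$ at the middle point minus the average of its values at the two outer points.

**Lemma 3.** *On a track with law $\nu_{n,\varepsilon}$, we have $\mathbb E\|B_{\tau,I}\|\le\sqrt{2RS}/n$.*

*Proof.* Fix $i$. Cut $[-3i\Delta,3i\Delta]$ into $6i$ intervals of length $\Delta$, and let $d_1,\dots,d_{6i}$ be the corresponding increments of $t\mapsto g(c+tu)$. Their norms are at most $\Delta$ and their sum is $2v(3i\Delta)$. If $e$ is a unit vector in the direction of this sum (arbitrary if the sum is zero), then

$$\sum_j\|d_j-\Delta e\|^2\le12i\Delta^2-4\Delta\|v(3i\Delta)\|=4\Delta\,s(3i\Delta).$$

Each $B_{\tau,l}$ with $l\le i$ is half the difference of two increments, and different blocks use different increments. Hence

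$$\sum_{\tau}\sum_{l\le i}\|B_{\tau,l}\|^2\le2\Delta\,s(3i\Delta).$$

Multiply by $\beta_i$ and sum over $i$. Since $\mathbb P(\xi=1)\ge1/3$, we get

$$\sum_{\tau,l}\gamma_l\|B_{\tau,l}\|^2\le6\Delta S,\qquad\gamma_l=\sum_{i\ge l}\beta_i=\frac{(n+1-l)(n+2-l)}{n(n+1)} .$$

We have $\sum_l\beta_l^2/\gamma_l\le4/n$. By Cauchy-Schwarz,

$$\mathbb E\|B_{\tau,I}\|=\frac12\sum_{\tau,l}\beta_l\|B_{\tau,l}\|\le\frac12\sqrt{\frac8n}\sqrt{6\Delta S}=\frac{\sqrt{2RS}}n.\qquad∎$$

## Appendix B. Theorem proofs

We use Kirszbraun's theorem [14]: a 1-Lipschitz map from a subset of a Euclidean space into a Euclidean space has a 1-Lipschitz extension to the whole space. So it is enough to define competitors on the support of $X$.

### B.1 Proof of Theorem 1

**Existence.** For a shared backbone, we may project $g$ onto the span of the rows and take $d'=q$. Normalize $g$, or the independent scores, to vanish at a fixed point, and put the constants into the biases. The term $K$ is bounded, and $H$ tends to infinity with the biases. Existence follows from the Arzelà-Ascoli theorem.

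**A first-order bound.** Let $f$ be a minimizer. Suppose that for all small $t>0$ the family contains a competitor for which

- $K$ decreases by at most $\alpha t$;
- each hinge term $h_k=(m-y_kf_k(X))_+$ is replaced by a value at most $(h_k-\beta t)_+$.

Minimality gives $\mu\,\mathbb E\sum_k\min(h_k,\beta t)\le\alpha t$. Dividing by $t$ and letting $t\downarrow0$, we obtain

$$\mathrm{Viol}(f)\le\frac{\alpha}{\mu\beta}.\tag{3}$$

**Unit-norm rows.** On the support, define $f^\star_k=y_k\Delta/\sqrt8$. The values of $f^\star$ on two different classes are at distance $\Delta$, so it extends to an element of $\mathcal F_{\rm orth}$. The competitor $(1-t)f+tf^\star$ belongs to $\mathcal F_{\rm row}$, with backbone $(\sqrt{1-t}\,g,\sqrt t\,f^\star)$ and rows $(\sqrt{1-t}\,w_k,\sqrt t\,e_k)$.

Since $K(f)\le D$ and $K(f^\star)\ge0$, we can take $\alpha=D$. Since $\Delta/\sqrt8\ge m+\Delta/4$, we can take $\beta=\Delta/4$.

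**Independent scores.** Let $t\le m$. On the support, define $f_k^t(x)$ by moving $f_k(x)$ a distance $t$ towards $2my_k$, stopping if this target is reached. This operation is a nondecreasing 1-Lipschitz function of $f_k(x)-2my_k$.

Consider two support points $x,z$, and put $d=f_k(x)-f_k(z)$ and $d^t=f^t_k(x)-f^t_k(z)$. If they have the same $y_k$, then $|d^t|\le|d|$. If $y_k=1$ at $x$ and $y_k=-1$ at $z$, then $d^t=4m+\theta(d-4m)$ for some $\theta\in[0,1]$. Also $|d^t-d|\le2t$. Therefore

$$|d^t|\le\max(|d|,4m),\qquad(d^t)^2\le d^2+16mt.\tag{4}$$

As $4m\le\Delta$, the first inequality shows that $f^t\in\mathcal F_{\rm ind}$. Moreover $y_kf_k^t\ge\min(y_kf_k,m)+t$. So (3) applies with $\alpha=2$ and $\beta=1$.

**Orthonormal rows.** Two points of different classes have different $y_k$ for exactly two values of $k$. By (4), on the support,

$$\|f^t(x)-f^t(z)\|^2\le(1+2\zeta)\|x-z\|^2,\qquad\zeta=16mt/\Delta^2 .$$

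Since $(1-\zeta)^2(1+2\zeta)\le1$, the scores $f_k^t-\zeta(f^t_k+m)$ define an element of $\mathcal F_{\rm orth}$.

This contraction multiplies the hinge terms with $y_k=-1$ by $1-\zeta$. It is increasing, and it lowers a score not exceeding $2m$ by at most $3m\zeta\le t/2$. Thus the new score of the true class is at least $\min(f_Y,m)+t/2$. Finally it multiplies $K(f^t)\le D$ by $1-\zeta$. So (3) applies with $\alpha=2+16mD/\Delta^2$ and $\beta=1/2$. ∎

### B.2 Proof of Theorem 2

#### Step 1. A bound common to the three families

Let $h=D/2$ and $\varepsilon=1/(20(1+\mu))$. In $\mathbb R^{2q}$, give the point $x_{kj}=(he_k,\Delta e_j)$ the label $j$. Its mass is $(1-\varepsilon)/q$ if $k=j$, and $\varepsilon/(q(q-1))$ otherwise. This is a $(\Delta,D)$-problem.

The map $f^0_k(x,x')=x_k-m$ lies in $\mathcal F_{\rm orth}$. It satisfies $K(f^0)=(1-1/q-\varepsilon)h$ and $H(f^0)\le2\varepsilon h$.

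Let $f\in\mathcal F_{\rm ind}$ satisfy $L(f)\le L(f^0)+h/8$, and set

$$a_{kj}=(f_k-f_j)(x_{kk})+(f_j-f_k)(x_{jj})\le4h .$$

Moving every $x_{kj}$ to $x_{jj}$ changes $K(f)$ by at most $2\varepsilon D$. Hence

$$\frac1{q^2}\sum_{k<j}a_{kj}\ge\Big(1-\frac1q\Big)h-(5+2\mu)\varepsilon h-\frac h8\ge\Big(1-\frac1q\Big)\frac h2 .$$

So the average of $a_{kj}$ over $k<j$ is at least $h$, and at least one eighth of the pairs have $a_{kj}>h/2$. For such a pair, after exchanging $k$ and $j$ if needed, $(f_k-f_j)(x_{kk})>h/4\ge9\Delta$. As $\|x_{kj}-x_{kk}\|=\sqrt2\Delta$, the point $x_{kj}$ is misclassified. We have shown

$$L(f)\le L(f^0)+\frac D{16}\quad\Longrightarrow\quad\mathrm{Err}(f)\ge\frac{\varepsilon}{16}=\frac1{320(1+\mu)}.\tag{5}$$

#### Step 2. Interleaved classes

We now treat $\mathcal F_{\rm row}$ and $\mathcal F_{\rm orth}$. Put

$$n=\Big\lfloor\frac D{72\Delta}\Big\rfloor,\qquad R=6n\Delta,\qquad p=\Big\lfloor\frac q4\Big\rfloor,\qquad\pi=\frac{2p}q\ge\frac27 .$$

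Let $\varepsilon\in(0,1/3]$ be a new parameter, set $A=\mu\varepsilon$, and assume $A\ge1$. All tracks have law $\nu_{n,\varepsilon}$.

Choose $p$ disjoint pairs of classes $(j,j')$, called *twins*. Steps 3 and 4 specify measures $Q_k$ and vectors $o_k$, such that two twins have the same track $Q_j=Q_{j'}$ and the same vector $o_j=o_{j'}$.

To generate the data, draw a uniform index $k$, a point $Z\sim Q_k$ and an independent uniform sign $\sigma$. Set $X=Z+\sigma o_k$. If $k$ has no twin, set $Y=k$. If $k\in\{j,j'\}$, call $j$ the *major* class when $\sigma=1$ and $j'$ the major class when $\sigma=-1$. The other twin is *minor*. The two outer points of each block receive the major label, and the middle point receives the minor label. The classes are balanced.

Let $\tilde f_k=(f_j+f_{j'})/2$ for twins and $\tilde f_k=f_k$ otherwise. Define $\tilde w_k$ in the same way, and put $\tilde K(f)=K(\tilde f)$. Then $\tilde K$ is the average over $\sigma$ of

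$$\tilde K_\sigma(f)=\frac1q\sum_k\langle\tilde w_k,G_k-\bar G\rangle,\qquad G_k=\int g(z+\sigma o_k)\,dQ_k(z).$$

On a block, let $\varphi=f_{\rm major}-f_{\rm minor}$ and let $\varphi_0$ be its value at the middle point. Its average at the outer points is $\varphi_0-\eta$, where

$$\eta=\langle w_{\rm major}-w_{\rm minor},B_{\tau,I}\rangle .$$

Expectations involving $\varphi_0$ and $\eta$ are over the twin pair, $\sigma$ and $(\tau,I)$. Put $U=\mathbb E|\varphi_0-2m|$. First,

$$K(f)-\tilde K(f)=\frac\pi2\,\mathbb E\big[(1-\varepsilon)(\varphi_0-\eta)-\varepsilon\varphi_0\big]\le\pi\big(2m+U+\mathbb E|\eta|\big).$$

Next we use (1), convexity and $\mu(1-\varepsilon)\ge2A$, followed by the inequality $2(2m-x)_++(2m+x)_+\ge4m+|x-2m|$:

$$\mu H(f)\ge\pi A\,\mathbb E\big[2(2m-\varphi_0+\eta)_++(2m+\varphi_0)_+\big]\ge\pi A\big(4m+U-2\,\mathbb E|\eta|\big).$$

Together these give

$$L(f)\ge-\tilde K(f)+\pi\big[4Am+(A-1)U-2m-3A\,\mathbb E|\eta|\big].\tag{6}$$

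Define $A_*=n/60$ for $\mathcal F_{\rm row}$ and $A_*=nm/(10800\Delta)$ for $\mathcal F_{\rm orth}$. For each family we construct a $(\Delta,D)$-problem of the above form and an affine $f^0$ in the family with two properties.

**(P1)** On the twin tracks, the major score of $f^0$ is $m$ and the minor score is $-m$. All other hinge terms of $f^0$ vanish on the support.

**(P2)** If $1\le A\le A_*$, every $f$ in the family satisfies

$$\tilde K(f)\le\tilde K(f^0)+\pi\big(m+Am/8-3A\,\mathbb E|\eta|\big).$$

#### Step 3. The construction for unit-norm rows

Divide the classes into *units*: the $p$ twin pairs, $p$ further pairs, and $q'=q-4p$ single classes. Take orthonormal vectors $u$, $u'$ and one vector $e_i$ for each unit.

A twin pair or a single class receives the track with center $2Re_i$ and direction $u$. Each further pair receives the pole pair $2Re_i\pm Ru$. Set $o_k=Ru'$ for all $k$. Distinct support points are at least $\Delta$ apart, the diameter is at most $4R\le D$, and the dimension is at most $q$.

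Let $\alpha_i\in\{1/q,2/q\}$ be the mass of unit $i$. For $k$ in this unit,

$$\rho_k^2=4R^2\Big(1-2\alpha_i+\frac{2q-q'}{q^2}\Big)+R^2\,\mathbb 1_{k\text{ is a pole}} .$$

The bracket is at most $1$ and at least $1-2/q-q'/q^2\ge1/2$. Thus $2R^2\le\rho_k^2\le5R^2$, and (2) holds because $2/\sqrt5-1/\sqrt2>1/6$.

For $f^0$, take the identity as backbone and put $n_k=(c_k-\bar c)/\rho_k$. A class with no twin has row $n_k$. The twins $j,j'$ have rows

$$\sqrt{1-m^2/R^2}\;n_j\pm(m/R)\,u' .$$

For $k$ in unit $i$, the value of $\langle c_k-\bar c,\cdot\rangle$ at $2Re_{i'}+tu$ is $4R^2(\mathbb 1_{i=i'}-\alpha_{i'})$, with an extra term $\pm Rt$ if $k$ is a pole. It is constant on $Q_k$, and smaller by at least $2R^2$ on every $Q_l\ne Q_k$. After normalization this gap exceeds $R/2\ge2m$.

Choose the biases so that the contribution of $n_k$ plus the bias equals $0$ on $Q_k$ for a twin, and $m$ for any other class. The term in $u'$ adds $\pm\sigma m$ to the twin scores. This gives (P1). Also,

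$$\tilde K(f^0)\ge\bar\rho-\pi\sqrt5\,m^2/R\ge\bar\rho-\pi m .$$

Now let $f\in\mathcal F_{\rm row}$ and fix $\sigma$. Apply Lemma 2 to $g(\cdot+\sigma Ru')$. For a twin pair, put $\theta=\|w_j-w_{j'}\|$, so that $1-\|\tilde w_j\|^2=\theta^2/4$. Since $p/q\ge1/7$, the bracket of Lemma 2 for either twin is at least

$$\frac{R\theta^2}{16}+\frac S{42}\ge\theta\sqrt{\frac{RS}{168}}\ge\frac n{20}\,\theta\,\mathbb E\|B_{\tau,I}\|,$$

where the last step is Lemma 3. We have $|\eta|\le\theta\|B_{\tau,I}\|$. Summing over the twins and averaging over $\sigma$ gives

$$\tilde K(f)\le\bar\rho-\frac{\pi n}{20}\,\mathbb E|\eta| .$$

For $A\le n/60$, this proves (P2).

#### Step 4. The construction for orthonormal rows

We work in $\mathbb R^q$, and we write each model with $g=f$ and $w_k=e_k$. Divide the classes into $p$ *cells* $\{j,j',l,l'\}$, each containing one twin pair $(j,j')$, and $q'$ cells with one class.

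Let $\tilde e_k=\tilde w_k$, and let a hat denote the average over the cell of $k$. Put

$$\kappa=\sqrt2R,\qquad c_k=\kappa(\tilde e_k+3\hat e_k).$$

A class with no twin receives the Dirac mass at $c_k$. In a cell with four classes, $c_l$ and $c_{l'}$ form a pole pair with direction $u=(e_l-e_{l'})/\sqrt2$. The twins receive the track with center $c_j$ and this direction. The vector $c_j-(c_l+c_{l'})/2$ is orthogonal to $u$.

All four classes of the cell have $o_k=\Delta(e_j-e_{j'})/\sqrt2$, and single classes have $o_k=0$. Every $o_k$ is orthogonal to the supports of all the $Q_l$. Distinct support points are at least $\Delta$ apart. Their norms are at most $4\kappa$, so the diameter is at most $8\kappa\le12R\le D$.

Let $\Pi$ be the orthogonal projection that averages twin coordinates, and define

$$f^0(x)=\Pi x+\frac{\sqrt2m}\Delta(x-\Pi x)+b .$$

This map is 1-Lipschitz. On the data, $\Pi X=Z$. The coordinate $Z_k$ is constant on $Q_k$, and smaller by at least $\kappa/2\ge2m$ on every $Q_l\ne Q_k$. The second term adds $\pm\sigma m$ to the twin scores on their own cell, and nothing elsewhere. Choosing the biases as in Step 3 gives (P1).

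To prove (P2), fix $\sigma$. For families $x=(x_k)$ and $z=(z_k)$ of vectors, define the positive semidefinite forms

$$[x,z]_{\rm in}=\frac1q\sum_k\langle x_k-\hat x_k,z_k-\hat z_k\rangle,\qquad[x,z]_{\rm tot}=\frac1q\sum_k\langle x_k-\bar x,z_k-\bar z\rangle .$$

The identity $4\kappa\tilde e_k=3(c_k-\hat c_k)+c_k$ gives

$$4\kappa\tilde K_\sigma(f)=3[c,G]_{\rm in}+[c,G]_{\rm tot},\qquad4\kappa\tilde K_\sigma(f^0)=3[c,c]_{\rm in}+[c,c]_{\rm tot}.$$

Since $2[c,G]\le[c,c]+[G,G]$ for each form,

$$8\kappa\big(\tilde K_\sigma(f)-\tilde K_\sigma(f^0)\big)\le3\big([G,G]_{\rm in}-[c,c]_{\rm in}\big)+\big([G,G]_{\rm tot}-[c,c]_{\rm tot}\big).\tag{7}$$

Let $S_1,\dots,S_p$ be the slacks of $f$ on the translated twin tracks. Each cell is translated by a single vector, so Lemma 1 applies within it. The sum of $\delta$ over the six pairs of cell $i$ is at most $-4RS_i$. Hence

$$[G,G]_{\rm in}-[c,c]_{\rm in}\le-\frac Rq\sum_iS_i .$$

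A 1-Lipschitz map does not increase variance, so $\mathrm{Var}(f(X)\mid\sigma)\le\mathrm{Var}(X\mid\sigma)$. Decompose both variances according to the index $k$. The translations add at most $\Delta^2$ to $[c,c]_{\rm tot}$, because they are orthogonal to all the $c_l$. Lemma 1(3) then gives

$$[G,G]_{\rm tot}-[c,c]_{\rm tot}\le\Delta^2+\frac{2R}q\sum_iS_i .$$

So the right side of (7) is at most $\Delta^2-\frac Rq\sum_iS_i$.

Here $|\eta|\le\sqrt2\|B_{\tau,I}\|$, and Lemma 3 gives $S_i\ge n\,(\mathbb E[\,|\eta|\mid i,\sigma])^2/(24\Delta)$. Averaging over $i$ and $\sigma$, with Jensen's inequality and $384\sqrt2<600$, we obtain

$$\tilde K(f)-\tilde K(f^0)\le\frac\Delta{48\sqrt2\,n}-\frac{\pi n}{600\Delta}\big(\mathbb E|\eta|\big)^2 .$$

Suppose $1\le A\le A_*$. Then $\Delta/n\le m$, so the first term is at most $\pi m$. For every real $x$,

$$3Ax-\frac{nx^2}{600\Delta}\le\frac{1350A^2\Delta}n\le\frac{Am}8 .$$

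This proves (P2).

#### Step 5. Conclusion

By (P1), $K(f^0)\ge\tilde K(f^0)$ and $\mu H(f^0)=4\pi Am$. With (6) and (P2), for $1\le A\le A_*$,

$$L(f)-L(f^0)\ge\pi\big[(A-1)U-3m-Am/8\big].$$

Suppose that $14\le A\le A_*$ and $L(f)\le L(f^0)+\pi Am/8$. Then $U\le m/2$. By Markov's inequality, $\varphi_0\ge m$ with probability at least $1/2$. The middle point of every such block is misclassified, so $\mathrm{Err}(f)\ge\pi\varepsilon/2$. Since $\pi\ge2/7$,

$$L(f)\le L(f^0)+\frac{\mu m\varepsilon}{28}\quad\Longrightarrow\quad\mathrm{Err}(f)\ge\frac\varepsilon7.\tag{8}$$

Below, $C$ and $C'$ are absolute constants. Since $n\ge D/(144\Delta)$, both shared families satisfy $\Gamma\le C(1+A_*)$. Choose $\varepsilon=\min(1/3,A_*/\mu)$.

If $\mu\varepsilon\ge14$, then $A_*\ge14$ and $r\le C'\varepsilon$, so (8) proves the theorem.

Otherwise $\mu<42$ or $A_*<14$, and in both cases $r\le C'/(1+\mu)$. This inequality also holds for $\mathcal F_{\rm ind}$, for all $\mu$. It implies $\mu mr\le C'D$, so (5) proves the theorem in the remaining cases. ∎

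### B.3 Proof of Theorem 3

**The data.** Split the classes $3,\dots,q$ into two groups $J_+$ and $J_-$, whose sizes $q_\pm\ge2$ differ by at most one. Put

$$N=q_+q_-\le q^2/4,\qquad T=N\Delta,\qquad R=24qN^2(1+2\mu)^2\Delta .$$

Classes $1$ and $2$ are the Dirac masses at $(\pm R,0)$. Let $\nu$ be uniform on $\{\pm\Delta,\dots,\pm N\Delta\}$. Group $J_\pm$ occupies the track with center $(0,\pm R)$ and direction $(1,0)$, with total mass $q_\pm/q$. Divide the $N$ symmetric pairs of points of this track equally among the classes of the group.

The classes are balanced and $\Delta$-separated. The diameter is at most $\sqrt5R\le D$, and each atom has mass at least $1/(qN)\ge4/q^3$.

For $k\in J_\pm$, let $Q_k$ be the whole track of the group. Since $\|\bar c\|\le R/6$, all $\rho_k$ lie in $[5R/6,7R/6]$. So Lemma 2 applies with $p=1$.

**An affine competitor.** Take the identity as backbone and the rows $(c_k-\bar c)/\rho_k$. Each $P_k$ has barycenter $c_k$, so $K=\bar\rho$.

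For $k\in J_\pm$ the row is $(0,\pm1)$. Choose the bias so that $f_k=-m$ on the track of $k$. Then $f_k\le-m$ on the rest of the support. For a pole, the score at its own point exceeds the score at every other support point by at least $(R^2-RT-R^2/6)/\rho_k\ge2m$. Its bias can therefore be chosen so that all its hinge terms vanish.

Each track point has total hinge $2m$, so this affine map has loss

$$L_0=-\bar\rho+2\mu m\,\frac{q-2}q .$$

**A lower bound for every model.** Let $f\in\mathcal F_{\rm row}$ and fix a group $J$. Let $S_J$ be the slack of its track and $\tilde w_J$ the average of its rows. Put

$$\Theta_J^2=\frac1{|J|}\sum_{k\in J}\|w_k-\tilde w_J\|^2=1-\|\tilde w_J\|^2 .$$

For $0\le t\le T$, the parallelogram identity gives

$$\|a(t)-a(T)\|^2+\|v(t)-v(T)\|^2\le(T-t)^2 .$$

Also $\|v(t)-v(T)\|\ge(T-t-s(T))_+$ and $s(T)\le NS_J$. Hence

$$\|a(t)-a(T)\|^2\le2Ts(T)\le2N^2\Delta S_J .$$

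For $k\in J$, the mean $\mathbb E_{P_k}g$ is an average of points $a(t)$. So the vector $z_k=\mathbb E_{P_k}g-a(T)$ satisfies $\|z_k\|\le N\sqrt{2\Delta S_J}$.

Set $\tilde w_k=\tilde w_J$ for $k\in J$, and $\tilde w_k=w_k$ for the poles. As $\sum_{k\in J}(w_k-\tilde w_J)=0$,

$$K(f)=\frac1q\sum_k\langle\tilde w_k,G_k-\bar G\rangle+\frac1q\sum_J\sum_{k\in J}\langle w_k-\tilde w_J,z_k\rangle .$$

Order each group cyclically, and let $k^+$ be the successor of $k$. By (1), the hinge at a point of class $k$ is at least $2m-f_k+f_{k^+}$. When we sum over a group, the biases and the vector $a(T)$ cancel. Thus

$$H(f)\ge2m\,\frac{q-2}q-\frac1q\sum_J\sum_{k\in J}\langle w_k-w_{k^+},z_k\rangle .$$

The averages over $J$ of $\|w_k-\tilde w_J\|$ and $\|w_k-w_{k^+}\|$ are at most $\Theta_J$ and $2\Theta_J$. Lemma 2 therefore gives

$$L(f)-L_0\ge\sum_J\frac{|J|}q\Big[\frac R4\Theta_J^2+\frac{S_J}{6q}-(1+2\mu)N\Theta_J\sqrt{2\Delta S_J}\Big].$$

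By the arithmetic-geometric mean inequality and the choice of $R$,

$$(1+2\mu)N\Theta_J\sqrt{2\Delta S_J}\le\frac{S_J}{6q}+3qN^2(1+2\mu)^2\Delta\,\Theta_J^2=\frac{S_J}{6q}+\frac R8\Theta_J^2 .$$

We conclude that

$$L(f)\ge L_0+\frac R{8q}\sum_J\sum_{k\in J}\|w_k-\tilde w_J\|^2 .$$

So the affine competitor is a minimizer, and every minimizer has equal rows within each group. Within a group, the scores then differ by constants on all of $\mathbb R^2$. With a fixed tie-breaking order, at most one label of each group is ever predicted. Together with classes $1$ and $2$, this leaves at most four labels, whose total probability is at most $4/q$. ∎
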